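# Which convention do reinforcement learners adopt? Slow Bush–Mosteller learning in contract games with costly disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reinforcement learners who face several mutually satisfactory outcomes can lock into any of them. This paper determines which one is selected by the Bush–Mosteller model, with fixed aspirations and proportional rescaling of unchosen actions. We consider 2-player contract games with at least three contracts, in the limit where learning is slow and disagreement is costly. With equal learning rates and a completely mixed initial state, the players adopt a contract that minimizes $a_1^{-1/2}+a_2^{-1/2}$, where $a_i>0$ is the excess of player $i$'s payoff over her aspiration. This rule differs from the utilitarian, Nash and egalitarian rules, and it arises without trembles. The attractor of the expected motion favors the largest $a_1+a_2$ instead. We find the exponential rates of all lock-in probabilities and of the expected lock-in time. The results extend to nearly equal learning rates, where the slower learner can obtain her favorite contract.

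*JEL classification:* C73; C78

*Keywords:* Reinforcement learning; Bush and Mosteller; Equilibrium selection; Bargaining solutions; Slow learning

## 1. Introduction

Two reinforcement learners who keep reaching an outcome that satisfies them both will come to play nothing else. When several outcomes have this property, the players may disagree about which is best, and the learning process settles the matter for them. This paper asks which outcome it chooses.

Our starting point is the variant of Bush and Mosteller's (1955) model that Macy and Flache (2002) simulated and Izquierdo et al. (2007) analyzed, henceforth the BM model. Izquierdo et al. give conditions under which play in a $2\times2$ game converges to a mutually satisfactory outcome. They also show that each such outcome has positive probability from a completely mixed start. They do not compare these probabilities. The differential equation of expected motion need not help, because its trajectories can lead to a mixed state far from every possible limit.

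Selection among conventions has been studied mainly by adding mistakes to a model and letting them become rare. The closest results fall into three groups.

- In contract games played by best responders, different models of mistakes select the Kalai–Smorodinsky solution (Young, 1998), the Nash solution (Naidu et al., 2010), or the egalitarian and logit solutions (Hwang et al., 2018).
- Perturbed rules with moving aspirations or benchmarks can select efficient outcomes (Karandikar et al., 1998), or the pure equilibrium with the largest total payoff (Pradelski and Young, 2012).
- Izquierdo et al. (2008) examine the BM model with trembles in social dilemmas. Chasparis (2017, 2018) characterizes stochastically stable states of perturbed linear reinforcement rules in which the chosen action is always reinforced.

The model studied here has no mistakes, and its aspirations are fixed. Two players must name the same contract out of $m\ge3$. Every contract satisfies both of them, and disagreement is very costly. We show that slow learners with equal learning rates select a contract that maximizes the power mean of order $-1/2$ of their surpluses over aspiration. This is Atkinson's (1970) welfare index with inequality aversion $3/2$. To our knowledge it has not previously been derived from a learning or evolutionary process.

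The mechanism differs from the one Izquierdo et al. (2007) use to show that each outcome is attainable, which is an unbroken run of that outcome. In our setting it is far more likely that the players are first driven toward a contract by a long series of disagreements in which neither proposes it. The proofs show that no other route is more likely on the relevant exponential scale.

## 2. The BM model in contract games

In each round, players 1 and 2 independently propose one of $m\ge3$ contracts, using mixed strategies $x$ and $y$. Player $i$ has aspiration level $A_i$ and payoffs

$$u_i(k,k)=A_i+a_i(k),\qquad u_i(j,k)=A_i-c\quad(j\ne k).$$

We call $a_i(k)>0$ her *surplus* from contract $k$, and $c>\max_{i,k}a_i(k)$ the *cost of disagreement*. The BM stimulus is the gap between payoff and aspiration, divided by the largest absolute value of that gap. It equals $a_i(k)/c$ after an agreement on $k$ and $-1$ after a disagreement. Stimuli do not depend on units, so giving both players the same $c$ is a normalization.

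Suppose that player $i$, with strategy $p$ and learning rate $l_i\in(0,1)$, proposes $j$ and receives stimulus $s$. She updates according to

$$p_j'=\begin{cases}p_j+l_is\,(1-p_j)&\text{if }s\ge0,\\ p_j+l_is\,p_j&\text{if }s<0,\end{cases}\qquad p_k'=p_k\,\frac{1-p_j'}{1-p_j}\quad(k\ne j).\tag{1}$$

The first formula is that of Izquierdo et al. (2007). The second is forced when there are two actions, and it is our assumption when there are more. It preserves the relative weights of the actions that were not tried. For positive stimuli it gives the model of Cross (1973) and Börgers and Sarin (1997).

The state $P_n=(x,y)$ is a Markov process. We fix a completely mixed initial state, so all later states are completely mixed too.

## 3. Attractors in the dynamics of the system

A *self-reinforcing equilibrium* (SRE) is an absorbing state in which both players receive a positive stimulus. There are $m$ of them, one for each contract. We say that the process *locks into* $k$ if the players agree on $k$ in every round from some time on. The state then converges to the corresponding SRE. Let $\pi_k$ be the probability of this event, and let $T$ be the number of rounds before the final run of agreements begins.

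A *self-correcting equilibrium* (SCE) is an asymptotically stable critical point of the expected motion. On completely mixed states, (1) gives

$$\dot x_j=l_1x_j\Big(f_j-\sum_kx_kf_k\Big),\qquad f_j=\frac{a_1(j)}{c}\,y_j-\frac{x_j(1-y_j)}{1-x_j},\tag{2}$$

and the symmetric equation for $y$.

## 4. Transient dynamics

Slow learners follow (2) over horizons of order $1/l_1$ (Benveniste et al., 1990). The first proposition identifies where this takes them, which is the *long run* in the terminology of Binmore et al. (1995). All proofs are in Appendix A.

**Proposition 1.** *Fix $m\ge3$ and the surpluses, and let $l_1\le l_2\le2l_1$. For all sufficiently large $c$, Eq. (2) has an SCE that attracts every completely mixed state. At this SCE the probability of agreement on $k$ is*

$$\frac1{m^2}\Big(1+\frac{a_1(k)+a_2(k)-\bar a}{c}\Big)+O(c^{-2}),$$

*where $\bar a$ is the average of $a_1+a_2$ over the contracts.*

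To first order, then, the contract signed most often in the long run is the one with the largest total surplus. If this contract is unique, for large $c$ it also maximizes $(c+a_1)(c+a_2)$. It is therefore the risk-dominant contract and the Nash bargaining solution.

## 5. Asymptotic behavior

The *ultralong run* obeys a different criterion. Define

$$W(k)=\big(a_1(k)^{-1/2}+a_2(k)^{-1/2}\big)^{-2},\qquad W^*=\max_kW(k).$$

**Proposition 2.** *Fix $m\ge3$, the surpluses and a completely mixed initial state. Let $l_1=l_2=l$ and $\lambda=-\ln(1-l)$. For small $l$ and large $c$ the process locks in with probability 1. As $l\to0$ and $c\to\infty$, at any relative speed:*

(i) *For every contract $k$,*
$$\pi_k=\Big(\frac{W(k)}{W^*}+o(1)\Big)^{(m-1)(\ln c)/\lambda}.$$

(ii) *The expected lock-in time is*
$$\mathbb E\,T=\Big(\frac{(e+o(1))\sqrt c}{(m-2)\,W^*\ln c}\Big)^{(m-1)(\ln c)/\lambda}.$$

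**Corollary to Proposition 2.** *Suppose also that $k^*$ is the only maximizer of $W$. There are positive constants $b,c_0,l_0$ such that $\pi_{k^*}\ge1-c^{-b/l}$ whenever $c>c_0$ and $l<l_0$. In particular, in each fixed game with $c>c_0$, we have $\pi_{k^*}\to1$ as $l\to0$.*

Table 1 shows that $W$ differs from the familiar criteria. In this game the SCE favors contract 1, but the players lock into contract 3.

*Table 1. Four contracts ranked by four criteria.*

| Contract | $(a_1,a_2)$ | $a_1+a_2$ | $a_1a_2$ | $W$ | $\min(a_1,a_2)$ |
|---|---|---|---|---|---|
| 1 | (100, 1) | **101** | 100 | 0.83 | 1 |
| 2 | (81, 9) | 90 | **729** | 5.06 | 9 |
| 3 | (36, 16) | 52 | 576 | **5.76** | 16 |
| 4 | (20, 20) | 40 | 400 | 5.00 | **20** |

The intuition is as follows. Let $\varepsilon_i$ be the probability that player $i$ does not propose $k$. If only one player deviates from $k$, the other is punished for proposing it and moves away from it. If they deviate to different contracts, both move toward $k$. Given a disagreement, the chance of such a joint deviation is of order $(1/\varepsilon_1+1/\varepsilon_2)^{-1}$.

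Agreements also move the players toward $k$, but by tiny steps. An unending run of them has probability about $\exp\{-c(\varepsilon_1/a_1+\varepsilon_2/a_2)/\lambda\}$. The best route therefore uses joint deviations until the $\varepsilon_i$ are of order $(\ln c)/c$, and only then relies on a run. The ratio $\varepsilon_1/\varepsilon_2$ stays constant during the first stage and affects the cost of both stages. Its best value minimizes

$$\Big(\frac1{\varepsilon_1}+\frac1{\varepsilon_2}\Big)\Big(\frac{\varepsilon_1}{a_1}+\frac{\varepsilon_2}{a_2}\Big),$$

and by the Cauchy–Schwarz inequality this minimum is $1/W$.

## 6. Extensions

Small differences in learning rates act as bargaining power. Write $\lambda_i=-\ln(1-l_i)$. For $\beta\ge0$, define $W_\beta$ by

$$-\ln W_\beta(k)=\min_{\tau>0}\Big\{\ln\Big(\frac1{a_1(k)}+\frac1{\tau a_2(k)}\Big)+\int_0^1\ln(1+\tau e^{-\beta v})\,dv\Big\}.\tag{3}$$

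**Proposition 3.** *Fix $\beta\ge0$, and let $\lambda_2=(1+\beta/\ln c)\lambda_1$. With their other assumptions unchanged, Proposition 2 and its corollary hold with $l=l_1$, $\lambda=\lambda_1$ and $W_\beta$ in place of $W$. Moreover, $W_0=W$, and $W_\beta(k)\to a_1(k)$ as $\beta\to\infty$.*

Suppose that the slower learner has a unique favorite contract. For any sufficiently large fixed $\beta$, that contract is selected, even though the ratio of the learning rates tends to 1. Advantages of slowness have been found in other models by Bergstrom and Lachmann (2003) and, numerically, by Napel (2003).

These results do not cover $m=2$, where a joint deviation is an agreement and the route described above does not exist. Nor do they cover a fixed ratio $l_2/l_1\ne1$, or other ways of redistributing probability after a negative stimulus. We give no numerical value for $c_0$.

## 7. Conclusions

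With three or more contracts, slow learning, nearly equal rates and costly disagreement, the BM model (1) implements a definite bargaining rule. For equal learning rates the rule is averse to inequality, although neither player observes the other's payoff. The transient dynamics rank the same contracts by total surplus. The convention seen most often during the transient can therefore have almost no chance of becoming permanent. The wait for a permanent convention is very long, so the horizon of interest decides which ranking is relevant.

## Appendix A. Proofs

We bound absorption probabilities by exponential supermartingales, as in Norman (1972), and split paths into excursions, as in Freidlin and Wentzell (1998). No theorem from those sources is needed.

**Notation.** Put $r=m-1\ge2$, $\delta=1/c$, $L=\ln c$, $\lambda=\lambda_1$ and $\lambda_2=(1+\beta/L)\lambda$. Except in the proof of Proposition 1, all statements are for sufficiently small $\lambda$ and $\delta$, and $o(\cdot)$ refers to their joint limit.

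Fix a small accuracy parameter $\eta>0$. Constants implied by $O(\cdot)$ depend only on $m$, $\beta$ and the surpluses. The letters $C$ and $b$ denote large and small positive constants. They may also depend on $\eta$ and on constants chosen earlier, but never on $\lambda$, $\delta$ or the current state.

For a strategy $p$, let $z_j=-\ln p_j$ and $\zeta=\frac1r\sum_jz_j-\ln r$. The inequality of arithmetic and geometric means gives

$$1-p_k\ge e^{-\zeta}\quad\text{for every }k,\tag{A.1}$$

so $\zeta>0$. Write $\zeta_1,\zeta_2$ for the two players' values. When a contract $k$ is under discussion, put $\varepsilon_1=1-x_k$, $\varepsilon_2=1-y_k$ and $\varepsilon=\varepsilon_1+\varepsilon_2$.

If player $i$ proposes $j$, rule (1) acts as follows.

- After a disagreement, $z_j$ rises by $\lambda_i$. Her other $r$ coordinates fall by $t=\ln(1+l_ip_j/(1-p_j))$.
- After an agreement, $z_j$ falls. Her other coordinates rise by $\alpha_i=-\ln(1-l_i\delta a_i(j))=(1+o(1))\lambda\delta a_i(j)$.

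In every round, therefore,

$$\zeta_i'\le\zeta_i+\lambda_i/r,\qquad\varepsilon_i'\ge(1-l_i)\varepsilon_i.\tag{A.2}$$

For the second bound, note that a failed proposal of $j\neq k$ raises $p_k$ by $l_ip_kp_j/(1-p_j)\le l_ip_j$.

From a state with $\varepsilon=o(1)$, the probability of agreeing on $k$ forever is

$$\prod_{n\ge0}\prod_i(1-\varepsilon_ie^{-n\alpha_i})=\exp\Big\{-\frac{1+o(1)}{\lambda\delta}\sum_i\frac{\varepsilon_i}{a_i(k)}\Big\}.\tag{A.3}$$

We shall use the function

$$J(x,y)=r\sum_j\Big(x_j^2\frac{1-y_j}{1-x_j}+y_j^2\frac{1-x_j}{1-y_j}\Big)-2(1-x\cdot y).$$

The $j$th summand exceeds $x_j^2+y_j^2$ by $(x_j-y_j)\big(\frac{x_j^2}{1-x_j}-\frac{y_j^2}{1-y_j}\big)\ge0$. With $\bar p$ the uniform strategy, it follows that

$$J\ge(r-1)(|x|^2+|y|^2)+|x+y|^2-2\ge(r-1)(|x-\bar p|^2+|y-\bar p|^2).\tag{A.4}$$

For constants $R,K\ge1$ and $\gamma\in(0,\frac12)$, to be chosen later, define

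$$B=\{\zeta_1+\zeta_2\le R\},\quad E_k=\{\varepsilon\le K\delta L\},\quad E=\bigcup_kE_k,\quad Z=\{\zeta_1,\zeta_2\le(1+\gamma)L\}.$$

The set $B$ is a compact set of completely mixed states. We take $R$ so large that $B$ contains the initial state and a neighborhood of $(\bar p,\bar p)$. Let $N$ be the expected number of rounds spent in $B$.

Finally, for each $k$, let $\tau$ attain the minimum in (3), and set

$$\omega=\frac1{a_1(k)}+\frac1{\tau a_2(k)},\quad\Gamma(s)=\Big(1+\frac\beta L\Big)s+\ln\tau-\beta,\quad s_1^*=\ln\frac{\omega}{rL\delta},\quad s_2^*=\Gamma(s_1^*).$$

Then $s_2^*=s_1^*+\ln\tau+o(1)$. Define

$$I=r\int_0^{s_1^*}\Big[\ln(e^s+e^{\Gamma(s)})+\ln\frac r{r-1}\Big]ds,\qquad V_k=rL\Big[\frac L2+1-\ln\big((r-1)LW_\beta(k)\big)\Big].$$

We have $\ln(e^s+e^{\Gamma(s)})=s+\ln(1+\tau e^{-\beta(1-s/L)})$ and $(s_1^*)^2/2=L^2/2-L\ln(rL/\omega)+o(L)$. Hence

$$I+rL=V_k+o(L).\tag{A.5}$$

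**Lemma 1.** *For every $k$,*
$$\pi_k\ge N\exp\{-(V_k+O(\eta L))/\lambda\}.$$
*In particular, $N\le\exp\{(r/2+o(1))L^2/\lambda\}$.*

**Proof.** We construct a route from any state of $B$ to lock-in at $k$. Let $s_0>R+1$ be a large constant, and put

$$\bar\varepsilon_1(n)=e^{-s_0-n\lambda/r},\qquad\bar\varepsilon_2(n)=e^{-\Gamma(s_0+n\lambda/r)},\qquad\bar\varepsilon=\bar\varepsilon_1+\bar\varepsilon_2.$$

Thus $\ln\bar\varepsilon_i$ falls by $\lambda_i/r$ when $n$ increases by one.

*Stage 1.* We steer toward the state at which all of player $i$'s odds $p_j/p_k$, $j\ne k$, equal $\bar\varepsilon_i(0)/r$. Represent each strategy by its vector $z$ modulo constant vectors, with the Euclidean quotient norm. On compact sets, the disagreement $(j,j')$ displaces the state by

$$\lambda\Big(\frac{\mathbf e_j}{1-x_j},\frac{\mathbf e_{j'}}{1-y_{j'}}\Big)+o(\lambda),$$

where $\mathbf e_j$ is the $j$th unit vector.

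The vector in parentheses has mean zero in the quotient if $(j,j')$ has marginals $\mu_j=(1-x_j)/r$ and $\mu'_j=(1-y_j)/r$. These marginals are positive and satisfy $\mu_j+\mu_j'<1$. By Hall's theorem, any two probability vectors with $\mu_j+\mu'_j\le1$ for all $j$ are the marginals of a distribution on disagreements. All nearby marginals are thus feasible, so the origin is interior to the convex hull of these vectors.

By compactness, on a fixed ball around the target that contains $B$, some disagreement reduces the distance to the target by $b\lambda$ whenever that distance exceeds $C\lambda$. Each disagreement has probability at least $b$ on this ball. So with probability at least $e^{-C/\lambda}$, the state comes within $C\lambda$ of the target in at most $C/\lambda$ rounds.

*Stage 2.* Step $n=0,1,\dots$ consists of at most $1/(\eta\bar\varepsilon(n))$ agreements on $k$, followed by a prescribed disagreement in which neither player proposes $k$. There are $r(r-1)$ such disagreements. We prescribe them in blocks, each containing every one of them equally often. Fix the block length $q$ so large that there are at least $(e^{-\eta}r(r-1))^q$ possible blocks. The stage ends after the first block at whose end $s_0+n\lambda/r\ge s_1^*$.

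We claim that, throughout step $n$, all of player $i$'s odds $p_j/p_k$ are within a factor $e^\eta$ of $\bar\varepsilon_i(n)/r$. As long as this holds, a disagreement lowers the log-odds of the proposed contract by $\lambda_i+O(\lambda\bar\varepsilon(n))$ and leaves her other odds unchanged. The agreements in step $n$ alter each log-odds by at most $C\lambda\delta/\bar\varepsilon(n)$. Summed over all steps, these two errors are $O(e^{-s_0})$ and at most $C/L$. Stage 1 and an unfinished block add at most $C\lambda$. For large $s_0$ the claim follows by induction.

Summing over the number of agreements, each step has conditional probability at least $e^{-O(\eta)}\bar\varepsilon_1\bar\varepsilon_2/(r^2\bar\varepsilon)$. Different prescriptions give disjoint events. Stage 2 therefore has probability at least

$$\prod_n\frac{e^{-O(\eta)}(r-1)/r}{1/\bar\varepsilon_1(n)+1/\bar\varepsilon_2(n)}=\exp\{-(I+O(\eta L))/\lambda\}.$$

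*Stage 3.* The players agree on $k$ forever. Since $\varepsilon_i\le e^{\eta-s_i^*}$, (A.3) gives probability at least $\exp\{-(1+O(\eta))rL/\lambda\}$.

By (A.5), the route has probability at least $\exp\{-(V_k+O(\eta L))/\lambda\}$. By (A.1), Stages 2 and 3 avoid $B$. On any path, such a route can thus begin only within $C/\lambda$ rounds of the last visit to $B$. Summing over starting rounds gives $N\exp\{-(V_k+O(\eta L))/\lambda\}\le(C/\lambda)\pi_k$, and the factor $C/\lambda$ can be absorbed in the exponent. □

Call a round *free* if its state lies outside $B\cup E$. Call it *late* if the process has visited $E\cap Z$ since its most recent visit to $B$.

**Lemma 2.** *The process locks in with probability 1, the expected number of late free rounds is at most $e^{CL/\lambda}$, and*
$$N-C/(\lambda\delta)\le\mathbb E\,T\le(C/\delta)(N+e^{CL/\lambda}).$$

**Proof.** An *attempt* begins whenever the state is in some $E_k$ and no attempt is under way. It continues while the players agree on $k$, and it fails with the first other outcome. The rounds in attempts are exactly the rounds in $E$.

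By (A.3), each attempt lasts forever with probability at least $e^{-CL/\lambda}$. It fails after exactly $n$ agreements with probability at most $e^{-b\lambda\delta n}$. After increasing $C$, the number of attempts and the number of rounds in failed attempts both have mean at most $e^{CL/\lambda}$.

Let $\Psi=r(\zeta_1/\lambda_1+\zeta_2/\lambda_2)>0$. It rises by at most 2 in any round, and by at most $C\delta$ after an agreement. A disagreement changes player $i$'s term by $1-rt/\lambda_i$. We show that the expected change of $\Psi$ in a free round is at most $-\delta$.

If no probability in the state exceeds $0.9$, then $t/\lambda_i=p_j/(1-p_j)+o(1)$. The expected change is at most $-J+o(1)\le-b$, by (A.4).

Otherwise, suppose that the largest probability is $x_k>0.9$; the case of player 2 is the same. A disagreement has probability at most $\varepsilon$. Player 1 makes a failed proposal of $k$ with probability at least $0.45\varepsilon$, and then $rt/\lambda_1\ge16$. The expected change is at most $2\varepsilon-7\varepsilon+C\delta\le-\delta$, because $\varepsilon>K\delta L$.

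Every round that precedes a free round is free, in $B$, or in a failed attempt. So up to any time, the increments of $\Psi$ in free rounds sum to at least $-\Psi(P_0)$ minus twice the number of rounds of the other two kinds. Taking expectations gives

$$\delta\,\mathbb E[\text{number of free rounds}]\le C/\lambda+2N+2e^{CL/\lambda}.$$

Since $N<\infty$, there are almost surely finitely many rounds of all three kinds. Some attempt therefore lasts forever, and the upper bound on $\mathbb E\,T$ follows. The lower bound holds because the final run spends at most $C/(\lambda\delta)$ rounds in $B$.

Now apply the same argument to the maximal stretches of late rounds. Each starts in $E\cap Z$, where $\Psi\le CL/\lambda$, and contains no round in $B$. There are no more stretches than attempts. This gives the bound on late free rounds. □

The next lemma is the main estimate. Put

$$\chi(s,s')=-\ln(e^{-s}+e^{-s'})-\ln\frac r{r-1}+\eta.$$

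**Lemma 3.** *Fix $\theta>0$ with $(1-\theta)(1+\gamma)<1$. Let $g_1,g_2$ be continuously differentiable on $[0,2L]$, with*
$$|g_i(0)|\le C,\qquad\theta\le g_i'\le1-\theta,\qquad g_1(s)+g_2(s')\ge\chi(s,s').$$
*Define*
$$\varphi_i(p)=\frac12\sum_j(z_j-\ln r)^2-r\int_0^\zeta g_i(s)\,ds,\qquad h=\exp\{\varphi_1(x)/\lambda_1+\varphi_2(y)/\lambda_2\}.$$
*Let $\sigma$ be the first $n\ge1$ with $P_n\in B\cup E\cup Z^c$. If $R$ and $K$ are large enough, then from every state in $B$,*
$$\mathbb E[h(P_\sigma);\sigma<\infty]\le e^{C/\lambda}.$$

**Proof.** One round after a visit to $B$, we have $h\le e^{C/\lambda}$ by (A.2). By optional stopping, it suffices to show that $h$ does not increase in expectation at states of $Z\setminus(B\cup E)$. The constants below do not depend on $R$ or $K$.

Consider one player and treat the $z_j$ as independent variables. Then

$$\frac{\partial\varphi_i}{\partial z_j}=z_j-\ln r-g_i(\zeta),\qquad\sum_{j'\ne j}\frac{\partial\varphi_i}{\partial z_{j'}}=r(\zeta-g_i(\zeta))-z_j.$$

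In each update we first move the coordinates that rise and then those that fall. This keeps $\zeta$ positive throughout.

*A failed proposal of $j$.* Raising $z_j$ changes $\varphi_i$ by at most $\lambda_i(z_j+\lambda_i-\ln r-g_i(\zeta))$. While the other coordinates fall by $t$, the average value of $\zeta$ is at least half its original value. Since $s-g_i(s)\ge\theta s-C$ and $r\ge2$, this second move changes $\varphi_i$ by at most $t(z_j+C-\theta\zeta)$. Hence

$$p_je^{\Delta\varphi_i/\lambda_i}\le\frac{e^{-g_i(\zeta)}}rH_j,\qquad H_j=\exp\Big\{\lambda_i+\frac t{\lambda_i}(z_j+C-\theta\zeta)\Big\}.\tag{A.6}$$

If $p_j\le\frac12$, then $t/\lambda_i\le2p_j$. If $p_j>\frac12$, then $z_j<1$ and $\frac12\le t/\lambda_i\le e^\zeta$. In the latter case, treating bounded and large $\zeta$ separately gives $H_j\le Ce^{-\theta\zeta/2}$. Using (A.1), we obtain

$$H_j\le e^{\lambda_i+C\sqrt{p_j}}\quad(p_j\le\tfrac12),\qquad H_j\le C(1-p_j)^{\theta/2}\quad(p_j>\tfrac12).\tag{A.7}$$

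*An agreement on $j$.* Raising the other coordinates changes $\varphi_i$ by at most $C\lambda\delta L$. Then $p_j=e^{-z_j}$ rises by at most $C\lambda\delta$. During this move $\ln r+g_i(\zeta)\le(1-b)L$, because the state was in $Z$ and $(1-\theta)(1+\gamma)<1$. Thus

$$\frac{\partial\varphi_i}{\partial p_j}\le((1-b)L-z_j)e^{z_j}\le\delta^{b-1}.$$

It follows that $\Delta\varphi_i/\lambda_i\le o(1)$ in all cases, and that $\Delta\varphi_i/\lambda_i\le C\delta L$ if $p_j\ge\frac12$.

Let $D=1-x\cdot y$ be the probability of disagreement, and let $\rho>0$ be a small constant. We now bound the expected factor by which $h$ is multiplied.

Suppose that $D<\rho$. Then $\varepsilon<3\rho$ for some $k$, and $\varepsilon>K\delta L$. Agreement on $k$ contributes at most $1-\varepsilon+\varepsilon^2+C\varepsilon/K$, and other agreements contribute at most $2\varepsilon^2$. For small $\rho$, (A.7) shows that the products of the two players' factors $H$, summed over all disagreements, total at most $r(r-1)e^{\eta/2}$. By (A.6) and (A.1), disagreements therefore contribute at most

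$$e^{\eta/2}\,\frac{r-1}r\,e^{-g_1(\zeta_1)-g_2(\zeta_2)}\le e^{-\eta/2}(e^{-\zeta_1}+e^{-\zeta_2})\le e^{-\eta/2}\varepsilon.$$

The total is at most 1 if $\rho$ is small and $K$ is large.

Suppose that $D\ge\rho$. The factors $H_j$ are bounded, so the total is at most $(1-\rho)(1+o(1))+Ce^{-\theta R}$. This is at most 1 if $R$ is large. □

**Lemma 4.** *Fix $k$ and $K$. Let $M_1,M_2>0$ satisfy $M_1+M_2=(1+o(1))rL$, and put*
$$G_i(s)=\int_s^\infty\min\Big\{M_i,\frac{e^{-v}}{\delta a_i(k)}\Big\}dv.$$
*There is a constant $\nu\in(0,1)$ such that the probability $Q$ of locking into $k$ while always remaining in $F_k=\{\varepsilon\le\delta^{1-\nu/2}\}$ satisfies:*

(i) *$Q\le\exp\{-(G_1(\zeta_1)+G_2(\zeta_2)-\eta L)/\lambda\}$ at states in $E_k$;*

(ii) *$Q\le e^{-bL^2/\lambda}$ at states with $\varepsilon\ge\frac12\delta^{1-\nu/2}$.*

**Proof.** Write $G=G_1(\zeta_1)+G_2(\zeta_2)$. By (A.1), $G\le CL$ on $E_k$, so we can choose $\nu$ with $\nu G\le\eta L$ there. For a constant $\kappa>0$ that is small relative to $\nu$, let

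$$G_0(\varepsilon)=\kappa L\ln\Big(1+\frac\varepsilon{\delta L}\Big),\qquad h_0=\exp\{-[(1-\nu)G+G_0(\varepsilon)]/\lambda\}.$$

Note that $\varepsilon G_0'(\varepsilon)\le\kappa\min\{L,\varepsilon/\delta\}$. By (A.2), in any round $G$ falls by at most $(1+o(1))\lambda L$, and $G_0$ falls by at most $\kappa\lambda_2L$. At a state in $F_k$, three kinds of outcome contribute to the expected factor by which $h_0$ is multiplied.

*Both players propose $k$.* This has probability at most $e^{-\varepsilon}$. Each $\zeta_i$ rises by at most $\alpha_i$, so (A.1) shows that $G$ falls by at most $(1+o(1))\lambda\varepsilon$. Also $G_0$ falls by $O(\kappa\lambda\varepsilon)$. The contribution is at most $e^{-\varepsilon}e^{(1-\nu/2)\varepsilon}\le1-\nu\varepsilon/4$.

*Neither proposes $k$.* This has probability at most $\varepsilon\delta^{1-\nu/2}$, and it multiplies $h_0$ by at most $\delta^{-1+3\nu/4}$. The contribution is at most $\varepsilon\delta^{\nu/4}$.

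*Exactly one proposes $k$.* This has probability at most $\varepsilon$, and it raises $\varepsilon$ by at least $\lambda/2$. Since $\delta L+\varepsilon\le2\sqrt\delta$, it raises $G_0$ by at least $\kappa L\ln(1+\lambda/(4\sqrt\delta))$. This exceeds $2\lambda L$, because $\lambda^{-1}\ln(1+\lambda/(4\sqrt\delta))\to\infty$ in the joint limit. The contribution is at most $\varepsilon\delta$.

The contributions sum to at most 1, so $h_0$ is a supermartingale until the process leaves $F_k$. It tends to 1 on lock-in at $k$. Hence $Q\le h_0$, which gives both claims. □

**Proof of Proposition 1.** Along (2), the derivative of $r(\zeta_1/l_1+\zeta_2/l_2)$ is $-J+O(\delta)$. This function is positive and has compact sublevel sets among the completely mixed states. By (A.4), every trajectory remains completely mixed and enters a ball of radius $O(\sqrt\delta)$ around $(\bar p,\bar p)$.

Write $x=\bar p+\xi$ and $y=\bar p+\xi'$. At $\delta=0$ the uniform state is critical, with linearization

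$$\dot\xi=-\frac{l_1}{mr}(m\xi-\xi'),\qquad\dot\xi'=-\frac{l_2}{mr}(m\xi'-\xi).$$

The eigenvalues are negative. For small $\delta$ there is thus an asymptotically stable critical point that attracts a fixed neighborhood of the uniform state, uniformly in $l_2/l_1\in[1,2]$. It therefore attracts every completely mixed state.

At this point $f_j$ does not depend on $j$, and the same holds for player 2. Since

$$f_j=-\frac1m+\frac{\delta a_1(j)}m-\frac{m\xi_j-\xi_j'}r+O(\delta^2),$$

adding the two players' equations gives $\xi_j+\xi_j'=\delta(a_1(j)+a_2(j)-\bar a)/m+O(\delta^2)$. Substituting in $x_jy_j$ completes the proof. □

**Proof of Propositions 2 and 3.** We first choose the functions for Lemma 3 and then derive an upper bound that matches Lemma 1.

*Step 1: Functions for contract $k$.* Define

$$g_1(s)=\int_0^s\partial_1\chi(v,\Gamma(v))\,dv,\qquad g_2(\Gamma(s))=\chi(s,\Gamma(s))-g_1(s).$$

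This is the construction of supporting prices in assortative matching (Becker, 1973). Since $\partial_1\partial_2\chi>0$ and $\Gamma$ is increasing,

$$g_1(s)+g_2(\Gamma(w))-\chi(s,\Gamma(w))=\int_w^s[\partial_1\chi(v,\Gamma(v))-\partial_1\chi(v,\Gamma(w))]\,dv\ge0.$$

The values $g_i(0)$ are bounded, and

$$g_1'(s)=1-g_2'(\Gamma(s))=\frac{\tau e^{-\beta(1-s/L)}}{1+\tau e^{-\beta(1-s/L)}}.$$

The derivative bounds of Lemma 3 thus hold with a constant $\theta$ common to all $k$. Fix $\gamma\in(0,\frac12)$ with $(1-\theta)(1+\gamma)<1$.

We also need two auxiliary pairs. Define $\theta'$ by $1-\theta'=(1+\gamma)^{-3/2}$. The pair $g_1(s)=\theta's+1$, $g_2(s)=(1-\theta')s$ satisfies the hypotheses with $\theta'$ in place of $\theta$. So does the pair with the players exchanged. Fix $R$ and $K$ large enough for all $m+2$ pairs.

For any pair and any $k$, we have $\sum_{j\ne k}(z_j-\ln r)=r\zeta-z_k$. The Cauchy–Schwarz inequality gives

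$$\varphi_i(p)\ge r\int_0^\zeta(s-g_i(s))\,ds-\zeta z_k.\tag{A.8}$$

*Step 2: Leaving $Z$.* Use the first auxiliary pair, and apply (A.8) at each player's most probable contract. If $\zeta_1>(1+\gamma)L$ at time $\sigma$, then $\lambda\ln h\ge\frac r2(1+\gamma)^{1/2}L^2-CL$. The other pair handles $\zeta_2$, since $\lambda_2/\lambda\to1$. Lemma 3 now gives, from every state in $B$,

$$\Pr\{\sigma<\infty,\ P_\sigma\notin Z\}\le\exp\{-(r/2+b)L^2/\lambda\}.\tag{A.9}$$

*Step 3: Arriving in $E_k$.* Use the pair for contract $k$, and define the convex functions

$$\Phi_i(s)=\frac{r\lambda}{\lambda_i}\int_0^s(v-g_i(v))\,dv.$$

Since $\Gamma'=\lambda_2/\lambda$, the derivative of $\Phi_1(s)+\Phi_2(\Gamma(s))$ is $r[s+\Gamma(s)-\chi(s,\Gamma(s))]$. Hence

$$\Phi_1(s_1^*)+\Phi_2(s_2^*)=I+O(\eta L).\tag{A.10}$$

The first-order condition in (3) reads

$$\int_0^1\frac{\tau e^{-\beta v}}{1+\tau e^{-\beta v}}\,dv=\frac1{\tau a_2(k)\omega}.$$

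It follows that the slopes $M_i=\Phi_i'(s_i^*)$ satisfy

$$M_1=\frac{(1+o(1))\,rL}{a_1(k)\omega},\qquad M_2=\frac{(1+o(1))\,rL}{\tau a_2(k)\omega}.$$

Their sum is $(1+o(1))rL$, so Lemma 4 applies. The function $G_i$ is convex. It has value $M_i$ and slope $-M_i$ at the point $-\ln(\delta a_i(k)M_i)=s_i^*+o(1)$. Adding the tangent lines of $\Phi_i$ and $G_i$ gives

$$\Phi_i(s)+G_i(s)\ge\Phi_i(s_i^*)+M_i+o(L)\qquad(0\le s\le2L).$$

On $E_k\cap Z$ the term $\zeta z_k$ in (A.8) is $o(1)$. Together with (A.5) and (A.10), this yields $\lambda\ln h+G_1(\zeta_1)+G_2(\zeta_2)\ge V_k-O(\eta L)$ there. By Lemma 4(i),

$$Q\le h\exp\{-(V_k-O(\eta L))/\lambda\}\quad\text{on }E_k\cap Z.\tag{A.11}$$

*Step 4: The upper bound.* Suppose that the process locks into $k$, and measure $\sigma$ from its last visit to $B$. Then $\sigma<\infty$, and one of three events occurs.

(a) $P_\sigma\notin Z$. Sum (A.9) over all visits to $B$ and use the bound on $N$ in Lemma 1. This event has probability at most $e^{-bL^2/\lambda}$.

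(b) $P_\sigma\in E_k\cap Z$, and the process locks in without leaving $F_k$. Sum over all visits to $B$ and use (A.11) and Lemma 3. This event has probability at most $N\exp\{-(V_k-O(\eta L))/\lambda\}$.

(c) $P_\sigma\in E\cap Z$, and the state lies outside $F_k$ in some round from $\sigma$ onward. By (A.2), the last such round has $\delta^{1-\nu/2}<\varepsilon\le2\delta^{1-\nu/2}$. It is therefore late and free, and Lemma 4(ii) applies to the next state. Sum over the late free rounds with $\varepsilon$ in this range and use Lemma 2. This event has probability at most $e^{CL/\lambda}e^{-bL^2/\lambda}$.

Altogether,

$$\pi_k\le N\exp\{-(V_k-O(\eta L))/\lambda\}+e^{-bL^2/\lambda}.\tag{A.12}$$

*Step 5: Conclusion.* Let $V_*=\min_kV_k$. The $\pi_k$ sum to 1 by Lemma 2, so Lemma 1 and (A.12) give $\lambda\ln N=V_*+O(\eta L)$. Since $V_k-V_*=O(L)$, the last term of (A.12) is negligible. Using Lemma 2 for the lock-in time, we obtain

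$$\lambda\ln\pi_k=V_*-V_k+O(\eta L),\qquad\lambda\ln\mathbb E\,T=V_*+O(\eta L).$$

As $\eta$ is arbitrarily small, these are statements (i) and (ii) with $W_\beta$ in place of $W$. The corollary follows by summing (i) over $k\ne k^*$.

Finally, $\min_\tau(1/a_1+1/(\tau a_2))(1+\tau)=(a_1^{-1/2}+a_2^{-1/2})^2$, so $W_0=W$. The expression minimized in (3) always exceeds $-\ln a_1$. For fixed $\tau$ its integral vanishes as $\beta\to\infty$, and letting $\tau\to\infty$ afterwards gives $W_\beta\to a_1$. □
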